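# Scheduled Armijo trial steps give the steepest descent and modified Polak–Ribière–Polyak methods complexity $O(\varepsilon^{-7/4})$ for non-convex functions with Lipschitz gradient and Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zhou [ANZIAM J., 55 (2014) E79–E89] showed that a suitable Armijo trial step makes the modified Polak–Ribière–Polyak method strongly convergent. We show that the trial steps alone can also accelerate it, and can even accelerate steepest descent. Let the objective be bounded below, with Lipschitz gradient and Hessian. With an explicit periodic list of trial steps, tuned to $\varepsilon$ and the Lipschitz constants, both methods reach $\|\nabla f\|\le\varepsilon$ in $O(\varepsilon^{-7/4})$ function and gradient evaluations. This bound has no logarithmic factor, is independent of the dimension, and matches that of restarted momentum methods. Every step satisfies the Armijo condition. One problem-independent sequence of trial steps gives the same order in $\varepsilon$. At a minimizer with positive definite Hessian, a list tuned to the condition number gives the accelerated R-linear rate.

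*Subject class:* 90C30, 65K05

*Keywords:* Armijo line search; steepest descent; PRP method; non-convex complexity; Chebyshev steps

## Contents

1. Introduction
2. Trial steps
3. Convergence properties
4. Conclusions

## 1 Introduction

We are concerned with minimizing a smooth, possibly non-convex function $f:\mathbb R^n\to\mathbb R$ by an iteration $x_{k+1}=x_k+\alpha_kd_k$. Write $g_k=\nabla f(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. The modified Polak–Ribière–Polyak (MPRP) method of Zhang et al. [15] uses

$$
d_0=-g_0,\qquad d_k=-g_k+\frac{(g_k^Ty_{k-1})\,d_{k-1}-(g_k^Td_{k-1})\,y_{k-1}}{\|g_{k-1}\|^2},\tag{1}
$$

so that $g_k^Td_k=-\|g_k\|^2$. Fix $\rho,\delta\in(0,1)$. The Armijo line search starts from the trial step $\sigma_k=\tau_k|g_k^Td_k|/\|d_k\|^2$ and returns the largest $\alpha_k\in\{\sigma_k,\sigma_k\rho,\sigma_k\rho^2,\dots\}$ with

$$
f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k.\tag{2}
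$$

For the steepest descent direction $d_k=-g_k$, the trial step is simply $\tau_k$.

Li and Zhou [11] took $\tau_k$ constant and proved $\|g_k\|\to0$, together with a local R-linear rate. Their estimates give $\|g_k\|\le\varepsilon$ within $O(\varepsilon^{-2})$ iterations. This order cannot be improved while $\tau_k$ is bounded independently of $\varepsilon$. Indeed, a step has length at most $\tau_k\|g_k\|$, so on a long stretch of slope $2\varepsilon$ each iteration gains only $O(\varepsilon^2)$. The same order is essentially sharp for the usual variants of steepest descent [4]. It is also the standard guarantee for gradient-related directions with an Armijo search [8].

Momentum methods do better when the Hessian is Lipschitz continuous. Carmon et al. [3] and Jin et al. [7] obtained the order $\varepsilon^{-7/4}$ up to logarithms. Li and Lin [10] removed the logarithms, and Marumo and Takeda [12] removed the need to know the constants.

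Acceleration by step sizes alone goes back to Young's Chebyshev steps for convex quadratics [14]. Lebedev and Finogenov [9] found stable orderings of these steps, and Agarwal et al. [1] studied their response to perturbations. On convex functions with Lipschitz gradient, the silver steps of Altschuler and Parrilo [2] give a partial acceleration. On that class, predetermined steps cannot beat the silver exponent and hence cannot match momentum [6, 13].

We prove that, for non-convex functions with Lipschitz gradient and Hessian, predetermined Armijo trial steps do match the bound of [10]. The result covers steepest descent and the MPRP method together. For the latter we make every second trial step very short, which almost cancels the last term of (1) in the next direction. The acceleration therefore comes from the line search and not from conjugacy.

Our blocks of steps use the recursive Chebyshev ordering of [9, 1]. Freezing the Hessian when little progress is made is an idea from [7, 10]. There are two new ingredients. Lemma 5 bounds the nonlinear error of a block without any loss in its length, by freezing a different Hessian at each level of the recursion. Lemma 6 arranges the blocks so that neither backtracking nor negative curvature can spoil the gain.

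Section 2 defines the trial steps and analyses one block. Section 3 proves the global complexity bounds and the local rate.

## 2 Trial steps

The following assumption is in force throughout. If some $g_k=0$, the method stops.

**Assumption 1.** The function $f$ is twice differentiable, $\Delta=f(x_0)-\inf f$ is finite, and there are $L,M>0$ such that

$$
\|\nabla^2f(x)\|\le L,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|\qquad\text{for all }x,y.
$$

This also covers every $C^3$ function whose level set $\{f\le f(x_0)\}$ is bounded. Take a smooth, compactly supported $\chi$ with values in $[0,1]$ that equals one near the level set. Replacing $f$ by $\chi f+(1-\chi)(f(x_0)+1)$ leaves the iterates unchanged.

For $h\ge1$ put $h^\pm=2h\pm2\sqrt{h^2-h}$. Then

$$
1<h^-\le2\le h^+\le4h,\qquad h^-+h^+=h^-h^+=4h.\tag{3}
$$

Juxtaposition of lists denotes concatenation, and a power denotes repetition. Define the *block* of level $l$ by

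$$
\mathcal B_0(h)=(h),\qquad\mathcal B_l(h)=\mathcal B_{l-1}(h^-)\,\mathcal B_{l-1}(h^+),
$$

and write $\mathcal B_l=\mathcal B_l(1)$. For example,

$$
\mathcal B_1=(2,2),\qquad\mathcal B_2=(4-2\sqrt2,\ 4+2\sqrt2,\ 4-2\sqrt2,\ 4+2\sqrt2).
$$

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind. The polynomials $S_l(\lambda)=\frac12\bigl(1-T_{2^l}(1-2\lambda)\bigr)$ map $[0,1]$ into itself and satisfy $S_{l+1}=4S_l(1-S_l)$. By (3) and induction, the $2^l$ entries of $\mathcal B_l(h)$ have sum $4^lh$ and product $4^{2^l-1}h$, and

$$
\prod_{t\in\mathcal B_l(h)}(1-t\lambda)=1-hS_l(\lambda).\tag{4}
$$

We call (4) the polynomial of the block. A block is *good* if $h\le2$, and then its polynomial has modulus at most one on $[0,1]$. The first half of every block of positive level is good. Induction therefore gives the following property.

**(P)** Every proper initial segment of a block of level $l$ is a concatenation of good blocks of distinct levels below $l$.

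Now put

$$
\eta=\frac{1-\delta}{8},\qquad p=\Bigl\lceil\frac4\eta\ln\frac{32}\eta\Bigr\rceil,\qquad c_1=\frac{\eta}{10^6p},
$$

and define the *sweep* $\mathcal W_r$ and the *cycle* $\mathcal C_m$ by

$$
\mathcal W_r=\mathcal B_0^{\,p(r+1)}\,\mathcal B_1^{\,pr}\cdots\mathcal B_r^{\,p},\qquad
\mathcal C_m=\mathcal W_m\mathcal W_{m-1}\cdots\mathcal W_0 .
$$

The $p(r-l+1)$ copies of $\mathcal B_l$ form *stage* $l$ of $\mathcal W_r$. A sweep has at most $4p\,2^r$ entries, so a cycle has at most $8p\,2^m$.

**Algorithm 2.** Choose an integer $m\ge0$ and put $\xi=\frac12c_116^{-m}$. Choose $0<\tau\le\eta/L$ and $0\le\tau'\le\rho\xi\tau/2$. Let $h_0,h_1,\dots$ be the periodic repetition of $\mathcal C_m$. Run (1)–(2) with

$$
\tau_{2j}=\tau h_j,\qquad\tau_{2j+1}=\tau'.
$$

If $\tau'>0$, this is the MPRP method of [11] with a variable $\tau_k$. If $\tau'=0$, the odd iterations are void and $d_{2j}=-g_{2j}$. The algorithm is then exactly steepest descent with Armijo trial steps $\tau h_j$.

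Write $z_j=x_{2j}$ and $q_j=g_{2j}$, and call the passage from $z_j$ to $z_{j+1}$ *step* $j$. Replacing $f$ by $\tau f$ and $\tau_k$ by $\tau_k/\tau$ preserves the iterates. For the rest of this section we therefore assume $\tau=1$, so that $L\le\eta\le1/8$.

**Lemma 3.** *There are $a_j\in[\rho,h_j]$ and vectors $e_j$ such that*

$$
z_{j+1}=z_j-a_j(q_j+e_j),\qquad\|e_j\|\le\xi\|q_j\|,\tag{5}
$$

$$
f(z_j)-f(z_{j+1})\ge\tfrac12\delta a_j\|q_j\|^2.\tag{6}
$$

*Call step $j$ full if $a_j=h_j$. It is full if $h_j=1$, and also if*

$$
h_j\frac{q_j^T\nabla^2f(z_j)q_j}{\|q_j\|^2}+h_j\xi+Mh_j^2\|q_j\|\le8\eta.\tag{7}
$$

**Proof:** As in [11], (1) and $\alpha_{k-1}\le\sigma_{k-1}$ give $\|d_k+g_k\|\le2L\tau_{k-1}\|g_k\|$. The vector $v=-\|q_j\|^2d_{2j}/\|d_{2j}\|^2$ is the orthogonal projection of $q_j$ on the line spanned by $d_{2j}$. Hence

$$
q_j^Tv=\|v\|^2,\qquad\|v-q_j\|\le\tfrac18\xi\|q_j\|,\qquad\tfrac12\|q_j\|^2\le\|v\|^2\le\|q_j\|^2.
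$$

Iteration $2j$ tests $f(z_j-av)\le f(z_j)-\delta a\|v\|^2$ for $a=h_j,h_j\rho,\dots$. Every $a\le1$ passes, because $L\le\eta$. Thus the accepted value $a_j$ is at least $\rho$, the step is full if $h_j=1$, and (6) holds.

Iteration $2j+1$ moves by at most

$$
\tau'\|g_{2j+1}\|\le\tfrac12\rho\xi(1+a_jL)\|q_j\|\le\tfrac9{16}a_j\xi\|q_j\|,
$$

which proves (5).

By Taylor's theorem, $a=h_j$ passes whenever

$$
h_jv^T\nabla^2f(z_j)v+\tfrac13Mh_j^2\|v\|^3\le2(1-\delta)\|v\|^2.
$$

The right side is at least $8\eta\|q_j\|^2$. Replacing $v$ by $q_j$ changes the quadratic form by at most $\xi\|q_j\|^2$. So (7) suffices. ∎

For a symmetric matrix $A$ and an interval $J$, let $\Pi_AJ$ be the orthogonal projector onto the eigenvectors with eigenvalues in $J$. We use the Davis–Kahan bound [5]: for symmetric $A,H$ and $a>b$,

$$
\|\Pi_A[a,\infty)\,\Pi_H(-\infty,b]\|\le\frac{\|A-H\|}{a-b}.\tag{8}
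$$

The next lemma measures the cost of changing the frozen Hessian.

**Lemma 4.** *Let $P$ be the polynomial of a good block of level $l$, and let $A,H$ be symmetric with norm at most one. Put $\Pi=\Pi_A[-4^{-l-1},\infty)$ and $\Pi'=\Pi_H[-4^{-l},\infty)$. Then, for all vectors $q,q'$,*

$$
\|\Pi(q'-P(A)q)\|\le\|\Pi'(q'-P(H)q)\|+40\cdot4^l\|A-H\|\,(\|q\|+\|q'\|).
$$

**Proof:** Let $N=2^l$, $X=I-2A$ and $Y=I-2H$. The Chebyshev recurrence gives

$$
T_N(X)-T_N(Y)=U_{N-1}(X)(X-Y)+2\sum_{k=1}^{N-1}U_{N-1-k}(X)(X-Y)T_k(Y).
$$

If $\lambda\in[-4^{-l},1]$, then $1-2\lambda\in[-1,\cosh(2/N)]$. On the latter interval, for $1\le k\le N$,

$$
|T_k|\le\cosh2<4,\qquad|U_{k-1}|\le\tfrac N2\sinh2<2N.
$$

Since $P(A)-P(H)=\frac h2(T_N(X)-T_N(Y))$ with $h\le2$, we obtain

$$
\|\Pi(P(A)-P(H))\Pi'\|\le32\cdot4^l\|A-H\|.
$$

Moreover, (8) gives $\|\Pi(I-\Pi')\|\le\frac43\,4^l\|A-H\|$. Also $\|P(A)\Pi\|\le e^{1/2}<2$, because the entries of the block sum to at most $2\cdot4^l$. The lemma follows from the identity

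$$
\begin{aligned}
\Pi(q'-P(A)q)={}&\Pi\Pi'(q'-P(H)q)+\Pi(P(H)-P(A))\Pi'q\\
&+\Pi(I-\Pi')q'-P(A)\Pi(I-\Pi')q.\qquad∎
\end{aligned}
$$

We now compare a block with its polynomial. Outside the strongly negative part of the spectrum, the error has the same order as the Taylor remainder of one step of size $4^l$.

**Lemma 5.** *Consider $N=2^l$ consecutive steps, renumbered $0,\dots,N-1$, whose values $h_j$ form a good block with polynomial $P$. Suppose that the first $N-1$ steps are full and that $\|q_j\|\le G$ for $j<N$. Put $H=\nabla^2f(z_{N-1})$ and $E_l=16^l(MG+\xi)G$. Then*

$$
\bigl\|\Pi_H[-4^{-l},\infty)\bigl((I-h_{N-1}H)q_{N-1}-P(H)q_0\bigr)\bigr\|\le650E_l.\tag{9}
$$

*If the last step is also full, then every symmetric $A$ with $\|A\|\le1$ satisfies*

$$
\bigl\|\Pi_A[-4^{-l-1},\infty)(q_N-P(A)q_0)\bigr\|\le655E_l+40\cdot4^l\|A-H\|(G+\|q_N\|).\tag{10}
$$

**Proof:** If the last step is full, then (5) and $h_{N-1}\le2\cdot4^l$ give

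$$
\|q_N-(I-h_{N-1}H)q_{N-1}\|\le h_{N-1}L\xi G+\tfrac M2\bigl(\tfrac32h_{N-1}G\bigr)^2\le5E_l.
$$

So (9) implies (10) at the same level, by Lemma 4. We prove (9) by induction on $l$. Its left side vanishes for $l=0$.

Let the block be $\mathcal B_l(b_0)$, and put $b_i=b_{i-1}^+\le2\cdot4^i$. Then

$$
\mathcal B_l(b_0)=\mathcal B_{l-1}(b_0^-)\,\mathcal B_{l-2}(b_1^-)\cdots\mathcal B_0(b_{l-1}^-)\,(b_l).
$$

The first $l$ pieces are good blocks, and all their steps are full. Let $P_i$ be the polynomial of piece $i$, and let $q^{(i)}$ be the gradient at its end, with $q^{(0)}=q_0$. The steps after piece $i$ have polynomial $Q_i=1-b_iS_{l-i}$. Since $Q_0=P$ and $Q_{i-1}=P_iQ_i$,

$$
(I-b_lH)q_{N-1}-P(H)q_0=\sum_{i=1}^lQ_i(H)\bigl(q^{(i)}-P_i(H)q^{(i-1)}\bigr).\tag{11}
$$

We have $|Q_i|\le2\cdot4^i$ on $[-4^{-l},1]$. On $[0,1]$ this follows from $0\le S_{l-i}\le1$. On $[-4^{-l},0]$ the product form gives $1\le Q_i\le e^2<8$.

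The entries of pieces $i,\dots,l$ sum to at most $\frac83\,4^{l-i}$. Hence the Hessian before the last step of piece $i$ differs from $H$ by at most $4M4^{l-i}G$. Apply (10) to piece $i$ with $A=H$. As $4^{-(l-i)-1}\ge4^{-l}$, this yields

$$
\bigl\|\Pi_H[-4^{-l},\infty)\bigl(q^{(i)}-P_i(H)q^{(i-1)}\bigr)\bigr\|\le(655+320)E_{l-i}.
$$

By (11), the left side of (9) is at most

$$
975\,E_l\sum_{i\ge1}2\cdot4^i\,16^{-i}=975\cdot\tfrac23\,E_l=650E_l.\qquad∎
$$

## 3 Convergence properties

All our results follow from the next estimate. It shows that a cycle of $O(2^m)$ iterations secures the decrease that is usually guaranteed for $4^m$ short steps.

**Lemma 6.** *Let $\varepsilon>0$ satisfy $16^m\tau^2M\varepsilon\le c_1/2$. If $\|q_j\|>\varepsilon$ for every step $j$ of a cycle of Algorithm 2, then $f$ decreases over that cycle by at least $\frac12\delta\,4^m\tau\varepsilon^2$.*

**Proof:** By scaling, take $\tau=1$. In view of (6), it is enough to contradict

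$$
\sum_ja_j\|q_j\|^2\le4^m\varepsilon^2,\tag{12}
$$

where the sum runs over the cycle. Put $\gamma_l=2^{m-l}\varepsilon$. The right side of (12) equals $4^l\gamma_l^2$, which has the following consequence.

**(E)** A copy of $\mathcal B_l$ in which all steps are full contains a step with $\|q_j\|\le\gamma_l$.

Let $A$ be the Hessian at the start of the cycle. From (12) we get $\sum a_j\|q_j\|\le4^m\varepsilon$. Along the polygon through the points $z_j$ of the cycle we therefore have

$$
\|\nabla^2f-A\|\le\tfrac32M4^m\varepsilon\le\omega:=c_14^{-m}.
$$

Together with (5), this gives

$$
q_{j+1}=(I-a_jA)q_j+\zeta_j,\qquad\sum_j\|\zeta_j\|\le(\tfrac32\omega+\xi)4^m\varepsilon\le2c_1\varepsilon.\tag{13}
$$

We also record that, for $0\le l\le m$,

$$
16^l(M\gamma_l+\xi)\le8^{l-m}c_1,\qquad4^l\omega\gamma_l=2^{l-m}c_1\varepsilon.\tag{14}
$$

For a vector $q$ write $q^+=\Pi_A[0,\infty)q$ and $q^-=q-q^+$.

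*Claim.* If $\|q_j\|>\gamma_r$ at every step of the sweep $\mathcal W_r$, then $\|q_j^-\|>3\gamma_r$ at some iterate of that sweep, its end point included.

The claim finishes the proof. No factor $I-a_jA$ shortens $q^-$, whether or not the step is full. By (13), once $\|q_j^-\|>3\gamma_r$, all later gradients in the cycle have norm greater than $2\gamma_r=\gamma_{r-1}$. Starting from $\gamma_m=\varepsilon$, we may thus apply the claim to $\mathcal W_m,\dots,\mathcal W_1$ in turn. All gradients in $\mathcal W_0$ then exceed $\gamma_0$ in norm. But the steps of $\mathcal W_0$ are full, which contradicts (E).

To prove the claim, put $\gamma=\gamma_r\ge\varepsilon$ and suppose that $\|q_j^-\|\le3\gamma$ throughout the sweep. We show by induction along the sweep that

**(I)** each step is full, and for a step of stage $l$ the gradients at both of its ends have norm at most $8\gamma_l$.

This contradicts (E) for $\mathcal B_r$. Assume (I) for the steps of the sweep before step $j$. Let step $j$ belong to stage $l$, and let $b$ be the first step of that stage.

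*(a) Accumulated errors.* Define the *defect* of a completed good block with polynomial $P$ to be $(q_{\rm end}-P(A)q_{\rm start})^+$. Suppose the block has level $s'$, lies in stage $s$, and precedes step $j$. By (10) with $G=8\gamma_s$, and by (14), its defect has norm at most

$$
(655\cdot64+640)\,4^{s'-s}2^{s-m}c_1\varepsilon\le5\cdot10^4\,4^{s'-s}2^{s-m}c_1\varepsilon.\tag{15}
$$

Split any initial segment of the sweep into whole copies of the $\mathcal B_s$, followed by the good blocks supplied by (P). The bounds (15) for these blocks sum to at most

$$
5\cdot10^4c_1\varepsilon\sum_{s=0}^rp(r-s+1)2^{s-m}\le\eta\varepsilon/5.\tag{16}
$$

Later blocks of this splitting do not amplify a defect, because their polynomials are bounded by one on $[0,1]$.

*(b) Large eigenvalues.* Put $\nu_s=\eta4^{-s}$. The matrix $A$ has no eigenvalue above $\nu_0$. On $(\nu_{s+1},\nu_s]$, every factor $1-h\lambda$ of stage $s$ lies in $[0,e^{-h\lambda}]$. There the polynomial of the whole stage is at most

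$$
e^{-\eta p(r-s+1)/4}\le(\eta/32)^{r-s+1}.
$$

Let $u_s$ be the norm of $\Pi_A(\nu_s,\infty)q$ at the start of stage $s$. Then $u_0=0$ and, for $s<l$,

$$
u_{s+1}\le u_s+8\gamma_s(\eta/32)^{r-s+1}+D_s,
$$

where $D_s$ is the sum of the defect norms in stage $s$. The middle terms sum to at most $\eta\gamma/2$. Including the defects so far in stage $l$ and using (16), we obtain

$$
\|\Pi_A(\nu_l,\infty)q_t\|\le\eta\gamma\qquad(b\le t\le j).\tag{17}
$$

*(c) The start of the stage.* We show that

$$
\|q_b^+\|\le3\gamma_l.\tag{18}
$$

If $l=0$, step $b$ is full and (E) gives $\|q_b\|\le\gamma_0$. If $l\ge1$, then (E) gives a step $i$ of stage $l-1$ with $\|q_i\|\le2\gamma_l$. On $[0,\nu_l]$ all factors of that stage lie in $[0,1]$. So (13) gives $\|\Pi_A[0,\nu_l]q_b\|\le2\gamma_l+2c_1\varepsilon$, and (17) then yields (18).

In particular $\|q_b\|\le6\gamma_l$. Hence $\|q_t\|\le8\gamma_l$ for $b\le t\le j$, also when $j=b$.

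*(d) Step $j$ is full.* Split the initial segment that ends with step $j$ as in (a). Its last good block starts at some step $i\ge b$. Put $H=\nabla^2f(z_j)$ and $\Pi=\Pi_H[2\nu_l,\infty)$. For $t\in\{i,j\}$, the bounds (8), (14) and (17) give

$$
\|\Pi q_t\|\le\eta\gamma+8\gamma_l\omega/\nu_l\le\eta\gamma+8c_1\varepsilon/\eta\le2\eta\gamma.
$$

Apply (9) to this last block. That estimate does not require step $j$ to be full, and it gives

$$
\|\Pi(I-h_jH)q_j\|\le\|\Pi q_i\|+650\cdot64\,c_1\varepsilon\le3\eta\gamma.
$$

Thus $\|h_jH\Pi q_j\|\le5\eta\gamma$. Since $h_j\le4^l$ and $\|q_j\|>\gamma$,

$$
h_jq_j^THq_j\le2\eta\|q_j\|^2+10\eta^2\gamma^2\le4\eta\|q_j\|^2.
$$

By (14), we also have $h_j\xi+Mh_j^2\|q_j\|\le8c_1\le\eta$. So (7) holds and the step is full.

*(e) The new gradient.* Now (10) applies to the same block. Its defect is at most the bound (15) plus $40\cdot4^l\omega\|q_{j+1}\|$. With (16) and (18), this gives

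$$
\|q_{j+1}\|\le\|q_{j+1}^-\|+\|q_{j+1}^+\|\le3\gamma+3\gamma_l+\eta\varepsilon/5+40c_1\|q_{j+1}\|.
$$

Therefore $\|q_{j+1}\|\le8\gamma_l$. This proves (I), the claim and the lemma. ∎

We can now prove the main result.

**Theorem 7.** *Under Assumption 1, Algorithm 2 satisfies $\lim_{k\to\infty}\|g_k\|=0$. Moreover, let*

$$
0<\varepsilon\le\min\{c_1L^2/M,\ (\Delta^2M)^{1/3}\},\qquad\tau=\eta/L,
$$

*and let $m$ be the largest integer with $16^m\tau^2M\varepsilon\le c_1/2$. Then an iterate with $\|g_k\|\le\varepsilon$ is found within*

$$
c_2\,\Delta\,L^{1/2}M^{1/4}\,\varepsilon^{-7/4}
$$

*iterations, gradient evaluations and function evaluations, where $c_2$ depends only on $\rho$ and $\delta$. This holds both for steepest descent $(\tau'=0)$ and for the MPRP method $(\tau'>0)$.*

**Proof:** Summing (6) shows that $\sum\|q_j\|^2<\infty$. Since $\|g_{2j+1}\|\le(1+4^m\tau L)\|q_j\|$, all gradients tend to zero.

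The first restriction on $\varepsilon$ ensures $m\ge0$. By the choice of $m$, the number $4^m\tau$ lies between two constant multiples of $(M\varepsilon)^{-1/2}$. By Lemma 6 and the second restriction, the number of cycles needed is at most

$$
1+\frac{2\Delta}{\delta\,4^m\tau\varepsilon^2}=O(\Delta M^{1/2}\varepsilon^{-3/2}).
$$

Each cycle has at most $16p\,2^m=O(L^{1/2}(M\varepsilon)^{-1/4})$ iterations, with at most one gradient evaluation each.

By the proof of Lemma 3, iteration $2j$ needs at most $2+\ln h_j/\ln(1/\rho)$ function values. An odd iteration needs at most one, because $\tau'\le\eta/L$. The entries of $\mathcal B_l$ have product $4^{2^l-1}$, so the mean of $\ln h_j$ over a cycle is below $\ln4$. Hence a cycle uses $O(2^m)$ function values. ∎

The line search never increases $f$, so a wrong guess of the parameters cannot undo earlier progress. This lets us dispense with all knowledge of the problem.

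**Corollary 8.** *For each of the two methods there is a sequence $\{\tau_k\}$, depending only on $\rho$ and $\delta$, with the following property. For every $f$ and $x_0$ satisfying Assumption 1,*

$$
\min_{i\le k}\|g_i\|=O(k^{-4/7}),
$$

*with a constant that depends only on $L,M,\Delta,\rho$ and $\delta$.*

**Proof:** Use phases $m=1,2,\dots$. In phase $m$, for each $i=0,\dots,m$, run $2^{6m-i}$ cycles $\mathcal C_m$ with $\tau=2^{-i}$. Take $\tau'=0$ for steepest descent and $\tau'=\rho\xi\tau/2$ for the MPRP method. Phase $m$ ends after $O(2^{7m})$ iterations.

Fix the least $i\ge0$ for which $\tau=2^{-i}$ satisfies $\tau\le\eta/L$ and $4M\tau\sqrt{\Delta/\delta}\le c_1$. For $m\ge\max\{i,1\}$ put

$$
\varepsilon_m=2\tau^{-1}\sqrt{\Delta/\delta}\;16^{-m},
$$

so that $16^m\tau^2M\varepsilon_m\le c_1/2$. The proofs above use the past only through the bound on the preceding odd parameter $\tau_k$. Lemma 6 therefore applies to every cycle of the run $(m,i)$ except possibly the first.

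If all gradients in this run exceeded $\varepsilon_m$ in norm, then $f$ would decrease by more than

$$
2^{6m-i-1}\cdot\tfrac12\delta\,4^m\tau\varepsilon_m^2=\Delta,
$$

which is impossible. So a gradient of norm $O(2^{-4m})$ occurs within $O(2^{7m})$ iterations. ∎

Finally, we accelerate the local R-linear rate of [11, Theorem 4].

**Theorem 9.** *Under Assumption 1, suppose that the iterates of Algorithm 2 converge to $x^*$, where $\nabla^2f(x^*)\succeq\mu I$ with $\mu>0$. Suppose that $\tau=\eta/L$ and that $m$ is the least integer with $4^m\tau\mu\ge1$. Then there are $c_3,c_4>0$, with $c_4$ depending only on $\delta$, such that*

$$
\|x_k-x^*\|^2\le c_3\exp\bigl(-c_4k\sqrt{\mu/L}\bigr).
$$

**Proof:** By Theorem 7, $\nabla f(x^*)=0$. Near $x^*$ we have $\nabla^2f\succeq\frac\mu2I$, and hence

$$
\|\nabla f(x)\|^2\ge\mu\bigl(f(x)-f(x^*)\bigr),\qquad f(x)-f(x^*)\ge\tfrac\mu4\|x-x^*\|^2.\tag{19}
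$$

Let $F$ and $F'$ be the values of $f-f(x^*)$ at the start and end of a cycle. For all sufficiently late cycles, Lemma 6 applies to every $\varepsilon<\min_j\|q_j\|$. By (19) and monotonicity,

$$
F-F'\ge\tfrac12\delta\,4^m\tau\min_j\|q_j\|^2\ge\tfrac12\delta F'.
$$

Thus each late cycle divides the gap by at least $1+\delta/2$. It takes at most $16p\,2^m\le32p\sqrt{L/(\eta\mu)}$ iterations. Monotonicity and the second inequality in (19) complete the proof. ∎

## 4 Conclusions

For non-convex functions that are bounded below and have Lipschitz gradient and Hessian, the complexity $O(\varepsilon^{-7/4})$ requires neither momentum nor any increase of the objective. Ordinary Armijo backtracking attains it from a predetermined list of trial steps, along either the steepest descent or the MPRP directions. The periodic lists preserve the strong convergence of [11], and a list tuned to the condition number gives the accelerated local rate. The constants are large and have not been optimized. We report no numerical experiments and make no claim about practical efficiency.
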